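# A Blessing of the Budget: Merging Support Vectors Can Save Exponentially Many Training Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted Stochastic Gradient Descent (BSGD) is designed as a cheap approximation to the kernel SVM, and its analysis treats budget maintenance as damage. We ask whether maintenance can instead make BSGD a better learner than the SVM, and by how much. For merging, the gain can be exponential. Consider an $m\times m$ checkerboard padded with $d$ irrelevant Gaussian attributes, whose scale is small on some examples and large on the others. Budgeted Pegasos with merging reaches vanishing error from $O(d)$ examples with $O(\sqrt d)$ support vectors. Every Gaussian kernel classifier whose support vectors are training examples needs $d^{\Omega(m)}$ examples, where $m$ may be a small power of $d$. This lower bound concerns classification error itself. It holds even if the coefficients, bias and kernel width are chosen with full knowledge of the distribution.

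**Keywords:** SVM, learning with budget, merging, sample complexity, irrelevant attributes, kernel lower bounds

## 1 Introduction

A kernel Support Vector Machine (SVM) trained on a noisy stream accumulates Support Vectors (SVs) without limit. Wang, Crammer and Vucetic (2012) cap their number by removal, projection or merging, and bound the resulting loss by the average degradation of the model. In this account, the best that a budgeted algorithm can hope for is to match the SVM.

Their experiments hint at more. On the *Checkerboard* and *Waveform* data, Budgeted Pegasos (BPegasos) with merging was more accurate than Pegasos without a budget, which they attributed to noise reduction. The differences were small, and the non-budgeted runs were stopped early. Still, merging differs from the other strategies in a basic way. Removal, projection and the exact SVM only choose coefficients for training examples, whereas merging creates new points. This suggests a question: *can merging learn from few examples what no choice of coefficients can learn from many?*

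We show that it can, and make three contributions. First, we analyze the whole trajectory of greedy merging. For any two-dimensional problem with class densities bounded below, the model becomes insensitive to irrelevant attributes with two noise levels, although the algorithm is never told which attributes matter. Second, we prove that a Gaussian expansion on $n$ training examples, when tested on a very noisy example, acts like a polynomial of degree $O(1+\log n/\log d)$ in the relevant attributes. Third, we combine these results into an exponential separation on the checkerboard.

Section 2 reviews related work and Section 3 describes the setting. Section 4 analyzes merging, Section 5 gives the lower bound and the separation, and Section 6 concludes.

## 2 Related Work

### 2.1 Budgeted Learning and Merging

Synthetic SVs go back to reduced set methods (Burges, 1996; Schölkopf et al., 1999). Nguyen and Ho (2005) introduced pairwise merging, and Wang et al. (2012) used it within SGD. Later work made merging faster (Glasmachers and Qaadan, 2018; Qaadan and Glasmachers, 2018) while retaining the original degradation bound. That bound, like the guarantees for budgeted perceptrons (Dekel et al., 2008; Orabona et al., 2009), limits what a budget can lose. We know of no earlier proof that merging reduces sample complexity.

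The idea that averaged centers remove noise is not new: Que and Belkin (2016) discuss it for RBF networks with $k$-means centers. One step of our proof adapts MacQueen's (1967) almost-supermartingale argument for online $k$-means.

### 2.2 Lower Bounds for Kernel Methods

Ghorbani et al. (2020) and Donhauser et al. (2021) show that kernel ridge regression with polynomially many high-dimensional examples learns only low-degree polynomials. Their results concern square loss and particular kernel scalings. Donhauser et al. conjecture, for their data model, that no other scaling helps. Refinetti et al. (2021) exhibit a quadratic gap between kernels and neural networks on Gaussian mixtures. Superpolynomial gaps are known for square loss (Allen-Zhu and Li, 2019; Kamath et al., 2020) and for hinge loss with bounded norm (Daniely and Malach, 2020).

Such surrogate-loss bounds do not answer our question, because a function can have large surrogate loss and still have the right sign. The merged model below is an example. Kamath et al. note that strong zero-one bounds for *arbitrary* kernels run into an open problem in circuit complexity. We fix the Gaussian family and, in our data model, obtain a zero-one bound for all coefficients, all widths and up to $\exp(d^{\Omega(1)})$ examples. Table 1 summarizes the outcome.

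| Algorithm | SVs | Checkerboard | Examples for vanishing error |
|---|---|---|---|
| SVM, Pegasos, BSGD with removal or projection | training examples | continuous or grid | $d^{\Omega(m)}$ |
| BPegasos, merging the best pair | synthetic | continuous | $O(d)$ |
| BPegasos, merging the smallest SV | synthetic | grid | $O(d^{1/4})$ |

Table 1. Sample sizes on the $m\times m$ checkerboard with $d$ irrelevant attributes.

## 3 BSGD with Merging and the Data Model

### 3.1 BPegasos with Merging

Let $k(x,x')=\exp(-\|x-x'\|^2/2)$, with feature map $\Phi$. BPegasos starts from the zero model. In round $t$ it multiplies the model by $1-1/t$ and, if the hinge loss on $(x_t,y_t)$ was positive, adds $y_t\Phi(x_t)/(\lambda t)$. We write the model after round $t$ as

$$f_{t+1}(x)=\frac1{\lambda t}\sum_j y_j\alpha_j k(z_j,x).$$

With this normalization, a new SV has *weight* $\alpha=1$, and weights change only through merging.

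When there are $B+1$ SVs, two of them, $(\alpha,x)$ and $(\beta,x')$, are replaced by an exact minimizer $(\alpha_z,z)$ of

$$E=\|\alpha\Phi(x)+\beta\Phi(x')-\alpha_z\Phi(z)\|.$$

We call the minimum the *cost* of the pair. It is the gradient error $\|E_t\|$ of Wang et al. Like Glasmachers and Qaadan (2018), we only consider pairs with equal labels. Wang et al. describe two ways to select the pair.

- **Best pair.** Merge a pair of least cost. This examines $O(B^2)$ pairs.
- **Smallest SV.** Merge the SV of least weight with its cheapest partner, or remove it if it has none. This examines $O(B)$ pairs. Among equal weights we select the newest SV, and among optimal $z$ the one nearest to the older SV.

Merging never increases the total weight (Lemma 1), so $|f_t|\le1/\lambda$. We fix any $\lambda>1$. Then every example is added as an SV.

### 3.2 Data-Centered Classifiers

A classifier is *data-centered* on $x_1,\dots,x_n$ if it has the form

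$$f(x)=b+\sum_{i=1}^n a_i\exp(-\gamma\|x-x_i\|^2/2),\qquad a_i,b\in\mathbb R,\quad\gamma>0.\tag{3.1}$$

This covers the exact SVM, kernel ridge regression, and BSGD with removal or projection, for any hyper-parameters and any number of epochs. We write $\mathrm{err}(f)=\Pr(yf(x)\le0)$ for a fresh example.

### 3.3 Irrelevant Attributes

Fix $p\in(0,1)$. Throughout, $d$ is sufficiently large in terms of $p$, and implicit constants depend only on $p$. Put

$$\kappa=d^{1/1000},\qquad \mathcal U=[0,\kappa]^2.$$

Examples are i.i.d., with $x=(u,v)\in\mathcal U\times\mathbb R^d$ and $y\in\{\pm1\}$. The irrelevant part follows a contaminated normal law (Tukey, 1960). That is, $v=\sigma\xi$, where $(u,y)$, $\sigma$ and $\xi\sim N(0,I_d)$ are independent, and

$$\sigma=\begin{cases}\sigma_0=d^{-1}&\text{with probability }p\quad(\text{a quiet example}),\\ \sigma_1=d^{11/20}&\text{otherwise}\quad(\text{a loud example}).\end{cases}$$

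For $2\le m\le\kappa^{1/10}$, let $\chi:\mathcal U\to\{\pm1\}$ be the $m\times m$ checkerboard pattern. We use two versions of the task.

- **Continuous checkerboard.** Here $u$ is uniform on $\mathcal U$, and $y$ is $\chi(u)$ flipped with probability $1/\kappa$.
- **Grid checkerboard.** Here $y=\chi(u)$, and $u$ is uniform on the cell centers (*sites*) of the $M\times M$ grid on $\mathcal U$, where $M=m\lceil\kappa^{3/4}/m\rceil$.

## 4 Impact of Merging on Irrelevant Attributes

As a reference we take

$$f^\circ(u)=\mathbb E_{(u',y')}\big[y'e^{-\|u-u'\|^2/2}\big].$$

For $\lambda>1$, the function $f^\circ/\lambda$ is the bias-free SVM solution given infinitely many examples *with the irrelevant attributes deleted*. We first show that merging competes with it.

**Theorem 1** *Suppose that the joint density of $(u,y)$ is at least $\kappa^{-3}$ on $\mathcal U\times\{\pm1\}$. Run BPegasos with the best pair rule, where $B\ge\sqrt d$ and $B\sqrt d\le N\le e^\kappa$. Then*

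$$\frac1N\sum_{t=1}^N\mathbb E\,\mathrm{err}(f_t)\le\Pr\big(yf^\circ(u)\le\kappa^{-3}\big)+\frac1\kappa.\tag{4.1}$$

The proof is in Appendix A.

**Remarks on Theorem 1**

- The left side is the expected online error rate. It is also the expected test error of the model from a uniformly random round.
- The Gaussian kernel factors over $u$ and $v$. If the SVs have almost no irrelevant part, a large $v$ rescales the prediction without changing its sign. Even a quiet example has too large an irrelevant part for this, but an SV of large weight does not. The main work is to show that greedy merging keeps $\mathcal U$ covered and leaves no quiet SV with small weight.
- All but at most $B$ loud examples are effectively deleted, each at cost at least $0.7$. The average gradient error therefore stays bounded away from zero, and (4.1) does not follow from the degradation bound of Wang et al.

Next, we give a result for the linear-time rule.

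**Theorem 2** *Run BPegasos with the smallest SV rule on the grid checkerboard, where $B=\lceil\sqrt\kappa\rceil$ and $d^{1/4}\le N\le\exp(\kappa^{1/4})$. Then*

$$\mathbb E\,\mathrm{err}(f_{N+1})=O(m\kappa^{-1/8}).$$

The proof is in Appendix B.

## 5 Limits of Data-Centered Classifiers

### 5.1 Reduction to Low-Degree Polynomials

A data-centered classifier could ignore the loud training examples and use large coefficients of both signs to cancel the remaining noise. The next theorem limits all such strategies. Let $\mathrm{opt}_K$ be the infimum of $\Pr(yP(u)\le0)$ over polynomials $P$ of degree at most $K$.

**Theorem 3** *Let $(u,y)$ have any distribution on $\mathcal U\times\{\pm1\}$. Let $1\le s\le\kappa$ be an integer and let $n\le d^s$. With probability at least $1-e^{-\sqrt d/3}$ over $n$ training examples, every classifier of the form (3.1) satisfies*

$$\mathrm{err}(f)\ge(1-p)\big(\mathrm{opt}_{4000s}-1/\kappa\big).$$

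The proof is in Appendix C.

### 5.2 Separation on the Checkerboard

**Corollary 4** *Fix $\eta\in(0,1/2)$ and let $2001/\eta\le m\le d^{1/10000}$.*

1. *On the continuous checkerboard, the best pair rule with $B=\lceil\sqrt d\rceil$ has expected online error rate $o(1)$ over $2d$ examples.*
2. *On the grid checkerboard, the smallest SV rule with $B=\lceil\sqrt\kappa\rceil$ has expected error $o(1)$ after $\lceil d^{1/4}\rceil$ examples.*
3. *On either task, with probability $1-o(1)$, every data-centered classifier on at most $d^{\lfloor\eta m/2001\rfloor}$ examples has error at least $(1-p)(1/2-\eta)-o(1)$.*

**Proof.** Suppose that $u$ is at distance at least 2 from the boundary of its square. A disc of radius 2 carries a fraction $1-e^{-2}$ of the Gaussian mass, so on the continuous checkerboard

$$\chi(u)f^\circ(u)\ge(1-2/\kappa)\,2\pi(1-2e^{-2})\kappa^{-2}>\kappa^{-3}.$$

Thus the right side of (4.1) is at most $(8m+2)/\kappa$, which proves part 1. Part 2 follows from Theorem 2.

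For part 3, partition the inputs $u$ into horizontal rows of $m$ points spaced $\kappa/m$ apart. Along each row $\chi$ alternates. A polynomial of degree $K$ that agrees in sign with $\chi$ at two adjacent points has a sign change between them. This can happen for at most $K$ of the $m-1$ adjacent pairs. Each disagreement spoils at most two pairs, so there are at least $(m-1-K)/2$ disagreements. Hence

$$\mathrm{opt}_K\ge\frac12-\frac{K+1}{2m}-\frac1\kappa.$$

Now apply Theorem 3 with $s=\lfloor\eta m/2001\rfloor$. ■

**Remarks on Corollary 4**

- For small $p$ and $\eta$, data-centered classifiers are close to random guessing. For $m=\lfloor d^{1/10000}\rfloor$, the gap is $O(d)$ against $\exp(d^{\Omega(1)})$ examples.
- The exponent in part 3 has the right order on the continuous checkerboard, by the standard flat limit (Driscoll and Fornberg, 2002). The pattern $\chi$ is the sign of a polynomial $P(x)=\sum_\nu P_\nu x^\nu$ of degree $K=2m-2$. Given $\binom{d+2+K}{K}=d^{O(m)}$ examples, we can almost surely solve $\sum_i b_ix_i^\nu=\nu!P_\nu\gamma^{K-|\nu|}$ for all $|\nu|\le K$. The $b_i$ stay bounded as $\gamma\to0$, so $\gamma^{-K}\sum_i b_ie^{\gamma x_i^Tx}\to P(x)$. This sum has the sign of a classifier of the form (3.1).

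## 6 Conclusion

Merging was introduced to save time and memory, and we showed that it can also save exponentially many examples. It moves the SVs close to the relevant subspace, and no reweighting of the training set can imitate this without far more data.

The separation is asymptotic. We did not optimize the exponents, and we do not claim that our noise model explains the experiments of Wang et al. Explicit feature selection would also solve these tasks. The point is that an unmodified, rotation-invariant maintenance step achieves the same effect. Three cases remain open: small $\lambda$, the smallest SV rule on continuous inputs, and noise scales that vary continuously.

## Appendix

Write $\hat v=v/\|v\|$. Call a sequence $\xi_1,\xi_2,\dots$ *regular* if

$$0.9\sqrt d\le\|\xi_i\|\le1.1\sqrt d,\qquad|\hat\xi_i^T\hat\xi_j|\le d^{-1/4}\quad(i\ne j).$$

Each inner product condition fails with probability at most $2e^{-\sqrt d/2}$, and each norm condition with probability $e^{-\Omega(d)}$. So a sequence of at most $e^{\kappa^2}$ independent standard Gaussians is regular except with probability $e^{-\sqrt d/3}$. The same bound holds for appending a fresh Gaussian to a fixed regular sequence.

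In all proofs we fix a regular sequence of training noise vectors. The triples $(u_i,y_i,\sigma_i)$ remain i.i.d.

### A. Proof of Theorem 1

We begin with a single merge. The identity in (i) is the pre-image equation of Schölkopf et al. (1999). The inequality in (i) is the Jensen bound behind Gaussian mean shift (Carreira-Perpiñán, 2007).

**Lemma 1** *Merge $(\alpha,x)$ and $(\beta,x')$, where $\alpha\ge\beta>0$. If $\alpha=\beta$, let $x$ be the point nearer to $z$. Put $D=\|x-x'\|$, and let $\ell=\alpha+\beta-\alpha_z$ be the lost weight. Then:*

*(i) $\alpha_z(1,z)=\alpha k(x,z)(1,x)+\beta k(x',z)(1,x')$, and $\alpha_zk(z,\cdot)\le\alpha k(x,\cdot)+\beta k(x',\cdot)$.*

*(ii) $\alpha+\beta e^{-D^2/2}\le\alpha_z\le\alpha+\beta e^{-D^2/8}$, and $\|z-x\|\le De^{-D^2/8}$.*

*(iii) $\sqrt2\,\ell e^{-D^2/2}\le E\le\sqrt2\,\ell$.*

*(iv) $\beta(1-e^{-D^2/4})/\sqrt2\le E\le\beta\min(D^2,1)$. Moreover, $E\ge\beta\min(D^2,1)/8$ and $\ell\le3E$.*

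**Proof of Lemma 1.** Let $g=\alpha k(x,\cdot)+\beta k(x',\cdot)$. For fixed $z$ the best weight is $g(z)$, giving $E^2=\|g\|^2-g(z)^2$. So $z$ maximizes $g$. The equation $\nabla g(z)=0$ gives the identity in (i) and places $z$ on the segment. For any point $w$,

$$g(w)/k(z,w)=\alpha k(x,z)e^{(x-z)^T(w-z)}+\beta k(x',z)e^{(x'-z)^T(w-z)}\ge\alpha_z,$$

by $e^a\ge1+a$ and the identity. This proves (i).

Put $r=\|x-z\|$ and $r'=\|x'-z\|$. We have $r'\ge D/2$. For $\alpha=\beta$ this is our convention, and otherwise reflecting $z$ in the midpoint would increase $g$. Now (ii) follows from $g(z)\ge g(x)$, from $k(x',z)\le e^{-D^2/8}$, and from $\alpha_z(z-x)=\beta k(x',z)(x'-x)$.

Represent the feature vector of the point at signed position $a$ from $z$, on the line through $x$ and $x'$, by $e^{-a^2/2}(a^n/\sqrt{n!})_{n\ge0}$. This preserves inner products. By (i), coordinates 0 and 1 of the residual vanish. For $n\ge2$, coordinate $n$ equals

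$$\big(\alpha e^{-r^2/2}(-r)^n+\beta e^{-r'^2/2}r'^n\big)/\sqrt{n!}.$$

Also, $\ell=\alpha(1-e^{-r^2/2})+\beta(1-e^{-r'^2/2})\le(\alpha r^2+\beta r'^2)/2$. Coordinate 2 thus gives the lower bound in (iii). The upper bound follows from the triangle inequality and

$$1-e^{-a}(1+a)\le2(1-e^{-a/2})^2,$$

applied with $a=r^2$ and $a=r'^2$. This inequality holds because the difference of its sides vanishes at 0 and has derivative $2e^{-a}(e^{a/2}-1-a/2)\ge0$.

The even coordinates give

$$E^2\ge\beta^2e^{-r'^2}\big(\cosh(r'^2)-1\big)=\beta^2(1-e^{-r'^2})^2/2,$$

which is the lower bound in (iv). Removing $x'$ shows that $E\le\beta$. The other claims follow from (iii), from $\ell\le\beta(1-e^{-D^2/2})\le2\beta(1-e^{-D^2/4})$, and from $1-e^{-D^2/4}\ge0.22\min(D^2,1)$. ■

By (ii), all weights are at least 1, and their sum after round $t$ is at most $t$.

**Quiet and loud SVs.** The following applies to either rule, for $N\le e^\kappa$. Put $\delta=d^{-1/2}$, and write $v(z)$ for the irrelevant part of $z$. A new SV inherits the type of its example, and two quiet SVs merge into a quiet SV. Any other merge is called *remote*. In a remote merge we regard the parent $x$ of Lemma 1 as surviving with its type, and $x'$ as deleted.

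By induction, after round $t$ each quiet SV has $\|v(z)\|\le1.1\delta+te^{-d}\le2\delta$, and each loud SV is within $te^{-d}$ of its own loud example. Indeed, quiet merges take convex combinations. In a remote merge regularity gives $D\ge d$. By Lemma 1(ii), the survivor then moves by at most $e^{-d}$ and gains weight at most $e^{-d}$. By Lemma 1(iv), a remote merge costs at least $0.7\beta$.

Let $L_t$ be the weight lost in quiet merges up to round $t$, plus the weight of deleted quiet SVs. A merge of cost $E$ increases $L_t$ by at most $3E$. Let $I_t$ index the quiet examples so far. For a quiet SV $j$, let $C_j\subseteq I_t$ be the examples joined into it by quiet merges. Put $A=d^{1/5}$, and call a quiet SV *light* if its weight is below $A$.

**Lemma 2** *Let $j$ range over the quiet SVs after round $t$. Up to errors $O(N^2e^{-d})$:*

*(a) $\sum_j\alpha_j=|I_t|-L_t$, and $\sum_j\alpha_j\le\sum_j\sum_{i\in C_j}k(x_i,z_j)$.*

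*(b) $\big\|\sum_jy_j\alpha_j\Phi(z_j)-\sum_{i\in I_t}y_i\Phi(x_i)\big\|\le\sqrt2L_t$.*

*Furthermore, if no SV is light, then with probability $1-o(1/\kappa)$ over a fresh example,*

$$\lambda t\,e^{\|v\|^2/2}f_{t+1}(u,v)=\sum_jy_j\alpha_jk(z_j,(u,0))\big(1+O(d^{-1/25})\big)+O(e^{-d}).\tag{A.1}$$

**Proof of Lemma 2.** A remote merge changes $\alpha$, $\alpha\Phi(z)$ and $\alpha v(z)$ of a quiet survivor by $O(Ne^{-d})$. Apart from these errors, which are never amplified below, induction with Lemma 1(i) gives

$$\alpha_jk(z_j,\cdot)\le\sum_{i\in C_j}k(x_i,\cdot),\qquad\alpha_jv(z_j)=\sum_{i\in C_j}\theta_iv_i,$$

where $0\le\theta_i\le1$ and $\sum_{i\in C_j}\theta_i\le\alpha_j$. The definition of $L_t$ and the first relation, evaluated at $z_j$, give (a). Summing Lemma 1(iii) over quiet merges and adding the deleted weights gives (b).

By regularity,

$$\Big\|\sum_{i\in C_j}\theta_iv_i\Big\|^2\le(1.1\delta)^2(\alpha_j+d^{-1/4}\alpha_j^2).$$

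This holds however the merges depended on the noise. Hence $\alpha_j\ge A$ implies $\|v(z_j)\|\le2d^{-3/5}$.

For any SV $z$ we have $e^{\|v\|^2/2}k(z,(u,v))=k(z,(u,0))e^{v(z)^Tv}$. If $z$ is quiet and not light, then given $\sigma$ the exponent $v(z)^Tv$ is Gaussian with standard deviation at most $2d^{-1/20}$. Its absolute value exceeds $d^{-1/25}$ with probability at most $2\exp(-d^{1/50}/8)$. If $z$ is loud, then $v(z)^Tv\le\|v(z)\|^2/4$ except with probability $e^{-d/50}$. In that case the whole expression is at most $e^{-d^2/4}$. A union bound over at most $e^\kappa$ SVs proves (A.1). ■

**Proof of Theorem 1.** Put $\varepsilon=d^{-1/24}$, $h=d^{-1/100}$ and $X_t=L_t/t$. Note that $X_B=0$.

*Step 1: uniform convergence.* Let $\mathcal G_t$ be the event that

$$\Big|\frac1t\sum_{i\in I_t}\psi(u_i,y_i)-p\,\mathbb E\psi(u,y)\Big|\le d^{-1/13}$$

for all $\psi$ with values in $[-1,1]$ that are 1-Lipschitz in $u$. Divide $\mathcal U$ into $\lceil t^{1/6}\rceil^2$ equal cells. By Hoeffding's inequality, the frequency of quiet examples with a given cell and label is within $\kappa/\sqrt t$ of its mean, except with probability $2e^{-2\kappa^2}$. When this holds for all cells and labels, the left side is $O(\kappa t^{-1/6})$. Since $B\ge\sqrt d$, all $\mathcal G_t$ with $B\le t\le N$ hold with probability $1-o(1/\kappa)$.

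Let $\tau$ be the first $t\ge B$ at which $\mathcal G_t$ fails, $X_t>\varepsilon$, or $t=N$. Below, $B\le t<\tau$.

*Step 2: quiet SVs cover the square.* Let

$$\psi_t(u,y)=1-\max_jk((u,0),z_j),$$

where the maximum is over quiet SVs with label $y$, and is 0 if there are none. Lemma 2(a) gives $\sum_{i\in I_t}\psi_t(u_i,y_i)\le L_t+2\delta t$. Writing $\bar\psi_t$ for the mean of $\psi_t$ on a fresh example, we obtain

$$p\,\bar\psi_t\le X_t+2d^{-1/13}.\tag{A.2}$$

The Lipschitz property and the density assumption imply $\bar\psi_t=\Omega(\kappa^{-3}(\max\psi_t)^3)$. Hence $\max\psi_t=O(\kappa d^{-1/72})\le h/2$. By Lemma 1(ii) and (iii), a quiet arrival has a partner with cost at most

$$\sqrt2\big(\psi_t(u,y)+2\delta\big)\le\sqrt2h<1/2.\tag{A.3}$$

*Step 3: exceptional rounds.* Let $Q_t$ count the quiet SVs. By (A.3), every quiet arrival triggers a quiet merge, so $Q_t$ never increases. Call the model *settled* if all its pairs cost at least $1/2$. Call round $t+1$ *exceptional* if it starts unsettled or if $Q_{t+1}<Q_t$.

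In an unsettled model, a loud arrival triggers a quiet merge and lowers $Q_t$. Therefore, for each $q\le B$, the expected number of exceptional rounds with $Q_t=q$ is at most $1+1/(1-p)$.

The chosen merge always costs at most 1, because the arrival has weight 1 and has a partner. If $Q_t=q$, then at least $q/4$ quiet SVs share a label and have weight at most $2t/q$. For $q\ge8$, the pigeonhole principle gives two of them at squared distance $O(\kappa^2/q+\delta^2)$. Thus, by Lemma 1(iv) for $q\ge8$ and trivially for $q<8$,

$$E/t\le\min\big\{1/B,\ O(\kappa^2/q^2+\delta^2/q)\big\}.$$

Summing over $q$ gives

$$\mathbb E\sum_{\text{exceptional}}\frac{L_{t+1}-L_t}{t+1}=O\Big(\frac\kappa{\sqrt B}+\delta^2\ln B\Big)=O(\kappa d^{-1/4}).\tag{A.4}$$

*Step 4: the lost fraction stays small.* Consider a round that is not exceptional. A loud arrival leaves $L_t$ unchanged. A quiet arrival is itself merged, at cost at most (A.3). By Lemma 1(iv), its partner is at squared distance at most $12h$. Lemma 1(iii) then gives

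$$\ell\le e^{6h}\big(\psi_t(u,y)+2\delta\big).$$

By (A.2), the conditional expectation of the non-exceptional increment of $L_t$ is at most

$$e^{6h}(X_t+3d^{-1/13})\le X_t+O(h\varepsilon).$$

Now $X_{t+1}-X_t=(L_{t+1}-L_t-X_t)/(t+1)$. Summing up to $\tau$ and using (A.4),

$$\mathbb EX_\tau=O(h\varepsilon\ln N+\kappa d^{-1/4})=O(\kappa h\varepsilon).$$

By Markov's inequality, $\Pr(X_\tau>\varepsilon)=O(\kappa h)$. Together with Step 1, this gives $\Pr(\tau<N)=o(1/\kappa)$.

*Step 5: light SVs are rare.* Let $\Psi_t=\sum_{j\text{ light}}(A+1-\alpha_j)$, so that $\Psi_B\le AB$. A merged weight is at least that of either parent. Hence $\Psi_t$ can increase only in exceptional rounds, and then by at most $A$. Its expected total increase is $O(AB)$.

Suppose that the model is settled and SV $j$ is light. By Lemma 1(iv), all other SVs with its label are at distance at least $(2A)^{-1/2}$ from it. With probability $\Omega(\kappa^{-3}/A)$, the next example is quiet, has label $y_j$, and has relevant part within $A^{-1/2}/10$ of that of $z_j$. It is then within $A^{-1/2}/8$ of $z_j$, and at least $A^{-1/2}/2$ from every other possible partner. Its cost is at most $1/(64A)$ with $j$ and at least $1/(32A)$ with the others. So it merges into $j$, and $\Psi_t$ falls by at least $1/2$ by Lemma 1(ii).

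Since $\Psi_t\ge0$, the expected number of times $t$ at which the model is unsettled or has a light SV is

$$O(B+\kappa^3A^2B)=o(N/\kappa).$$

*Step 6: prediction.* Suppose that no SV is light at time $t$. Combine (A.1), Lemma 2(b), and $\mathcal G_t$ applied to $\psi(u',y')=y'e^{-\|u-u'\|^2/2}$. With probability $1-o(1/\kappa)$ over a fresh example,

$$\lambda e^{\|v\|^2/2}f_{t+1}(u,v)=pf^\circ(u)+O(d^{-1/25}).$$

The prediction is then correct whenever $yf^\circ(u)>\kappa^{-3}$. The first $B$ rounds and all excluded rounds and events contribute $o(1/\kappa)$ to the average error. ■

### B. Proof of Theorem 2

Put $R=\kappa^{7/8}$. The first $B$ examples occupy distinct sites, except with probability $O(B^2/M^2)=O(\kappa^{-1/2})$. Every site is within $R$ of the site of a quiet one among them, except with probability $M^2\exp(-\Omega(\kappa^{1/4}))$. Assume both events. Then both labels are present, and in each later round the arrival is the SV selected for merging.

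We claim that each of the $B$ SVs keeps its type, and that its relevant part stays within $te^{-\sqrt\kappa/100}=o(1)$ of its original site. Distinct sites are at least $\kappa^{1/4}/2$ apart, so the induction has two cases.

- A quiet arrival at the site of a quiet SV has cost $o(1)$ with that SV and at least $1/8$ with any other. The two merge, the result lies between them, and the weight grows by at least $1/2$.
- Any other arrival is at distance at least $\kappa^{1/4}/3$ from every SV. By Lemma 1(ii) and our tie convention, its partner keeps its type and moves by at most $e^{-\sqrt\kappa/100}$.

Each site receives $p(N-B)/M^2=\Omega(d^{1/4}\kappa^{-3/2})$ quiet arrivals in expectation, which is much more than $A$. By a Chernoff bound, no SV is light after round $N$, except with probability $o(1/\kappa)$. Thus (A.1) applies.

Suppose that the test site is at distance at least $3R$ from the boundary of its checkerboard square. Then (A.1) has a term of the correct sign and of size at least $\frac12e^{-(R+1)^2/2}$. The terms of the wrong sign total at most $2Ne^{-(3R-1)^2/2}+O(e^{-d})$, which is smaller. The remaining sites have probability $O(mR/\kappa)=O(m\kappa^{-1/8})$. ■

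### C. Proof of Theorem 3

We use the following inequality of Carbery and Wright (2001). There is an absolute constant $C$ such that, for every nonzero real polynomial $P$ of degree at most $K\ge1$, every $\epsilon>0$ and $\xi\sim N(0,I_d)$,

$$\Pr\big(|P(\xi)|\le\epsilon\|P\|_2\big)\le CK\epsilon^{1/K},\qquad\text{where }\|P\|_2^2=\mathbb EP(\xi)^2.\tag{C.1}$$

We also borrow three familiar ideas. These are anti-concentration of Gaussian maxima (Nazarov, 2003), splitting off a small Gaussian perturbation (Kane, 2011), and near-orthogonality of high tensor powers (as in Donhauser et al., 2021).

Fix any $f$ of the form (3.1). We may assume that it is not constant and that all $a_i\ne0$. Let the test noise be loud, $v\sim N(0,\sigma_1^2I_d)$. It suffices to construct a random polynomial in $u$, of degree at most $4000s$ and independent of the test pair $(u,y)$, with the following property: for each fixed $u\in\mathcal U$, it has the sign of $f(u,v)$ except with probability $1/\kappa$.

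With $b_i=a_ie^{-\gamma\|x_i\|^2/2}$ we have

$$e^{\gamma\|x\|^2/2}f(x)=be^{\gamma\|x\|^2/2}+\sum_{i=1}^nb_ie^{\gamma u_i^Tu+\gamma v_i^Tv},\qquad0\le u_i^Tu\le2\kappa^2.\tag{C.2}$$

**Case 1: $\gamma\ge d^{-1/40}$.** We show that the sign of $f$ usually does not depend on $u$, so degree 0 suffices. Put

$$\Lambda_i(v)=\ln|b_i|+\gamma v_i^Tv,\qquad g=\ln(2n)+2\gamma\kappa^2.$$

Note that $g/\gamma=O(\kappa^2d^{1/40})$. For quiet $i$, let $J_i$ consist of the other quiet indices. For loud $i$, let it consist of all other indices. For nonempty $J_i$, put $\phi_i=\Lambda_i-\max_{j\in J_i}\Lambda_j$. If the two largest $\Lambda$'s differ by at most $g$, then $|\phi_i|\le g$ for one of their indices (take a loud one if possible).

Condition on the component of $v$ orthogonal to $v_i$, and let $S=\hat v_i^Tv/\sigma_1\sim N(0,1)$. For $j\in J_i$ we have $\|v_j\|\le2\|v_i\|$. By regularity, $\phi_i$ increases in $S$ at rate at least

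$$\gamma\sigma_1\|v_i\|(1-2d^{-1/4})\ge\gamma d^{1/20}/2.$$

So for some $S_0$, the event $\phi_i>g$ is $S>S_0$, and $|\phi_i|\le g$ implies $S\in[S_0-w,S_0]$ with $w=O(\kappa^2d^{-1/40})$. The standard normal hazard rate at $a$ is at most $1+\max(a,0)$. Treating $S_0-w\ge\kappa$ separately, we obtain

$$\Pr(|\phi_i|\le g)\le O(\kappa w)\Pr(\phi_i>g)+e^{-\kappa^2/2}.$$

The events $\phi_i>g$ are disjoint among quiet indices, and also among loud indices. Summing over $i$, the top gap exceeds $g$ except with probability $O(\kappa w)+ne^{-\kappa^2/2}=o(1/\kappa)$.

When it does, one term of the sum in (C.2) is at least $2n$ times each other term in absolute value, for all $u\in\mathcal U$. Then $f-b$ has constant sign on $\mathcal U$, and $\ln|f-b|$ is within $g$ of

$$H(v)=\max_i\Lambda_i(v)-\gamma\|v\|^2/2.$$

So $f$ also has constant sign, unless $b\ne0$ and $|H(v)-\ln|b||\le g$.

To bound this last event, write $v=\sigma_1r\hat v$. Except with probability $e^{-\sqrt d/3}$, we have $|\hat v^T\hat v_i|\le d^{-1/4}$ for all $i$, and $r\ge0.9\sqrt d$. For such $\hat v$ and $r$, the function $H$ decreases in $r$ at rate at least $\gamma d$. The chi variable $r$ is independent of $\hat v$ and has density $O(1)$. Hence the event has probability at most $O(g/(\gamma d))+e^{-\sqrt d/3}=o(1/\kappa)$.

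**Case 2: $\gamma<d^{-1/40}$.** We replace (C.2) by a local Taylor polynomial. The difficulty is to show that cancellation cannot make this polynomial smaller than the remainder.

Write $v=v_0+\rho\xi$, where $\rho=d^{-3}$, $v_0=\sqrt{\sigma_1^2-\rho^2}\,\xi_0$, and $\xi_0,\xi$ are independent standard Gaussians. Condition on a value of $\xi_0$ for which $\xi_0,\dots,\xi_n$ is regular. Then (C.2) is a positive multiple of $F=\sum_{i=0}^nc_ie^{\gamma t_i}$. Here the $c_i$ do not depend on $(u,\xi)$, we normalize $\max_i|c_i|=1$, and

$$t_0=\tfrac12\|u\|^2+\rho v_0^T\xi+\tfrac12\rho^2\|\xi\|^2,\qquad t_i=u_i^Tu+\rho v_i^T\xi\quad(i\ge1).$$

Put $r=5s$ and $K=400r$. Let $T_K$ be the degree-$K$ Taylor polynomial of the exponential, and define

$$P(u,\xi)=\sum_{i=0}^nc_iT_K(\gamma t_i).$$

Its degree is at most $2K=4000s$. With probability at least $1-1/d$ we have $\|\xi\|\le d$. Then all $|t_i|\le3\kappa^2$, and

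$$|F-P|\le(n+1)(3\gamma\kappa^2)^K.\tag{C.3}$$

Fix $u$. To bound $\|P(u,\cdot)\|_2$ from below, let $j$ maximize $|c_j|\|v_j\|^r$. This maximum is at least $(0.9d^{-1/2})^r$. Choose a unit vector $\omega\perp v_j$ with $|\omega^T\hat v_i|\le d^{-1/4}$ for all $i$. A random choice works with positive probability. The complex vector $\zeta=\hat v_j+\mathrm i\,\omega$ satisfies

$$\zeta^T\zeta=0,\qquad\zeta^Tv_j=\|v_j\|,\qquad|\zeta^Tv_i|\le2d^{-1/4}\|v_i\|\quad(i\ne j).$$

Let $\partial=\zeta^T\nabla_\xi$. Since $\zeta^T\zeta=0$, we have $\partial(\zeta^T\xi)=0$ and $\partial^2t_i=0$ for every $i$, including $i=0$. Gaussian integration by parts, applied $r$ times, gives

$$\mathbb E\big[P\,(\zeta^T\xi)^r\big]=\mathbb E\,\partial^rP=(\gamma\rho)^r\sum_{i=0}^nc_i\,\mathbb E\big[(\zeta^T\tilde v_i)^rT_{K-r}(\gamma t_i)\big],$$

where $\tilde v_0=v_0+\rho\xi$ and $\tilde v_i=v_i$ for $i\ge1$.

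We estimate the terms of this sum using $2d^{-1/4}\|v_0\|\ge1$ and

$$|(1+a)^rT_{K-r}(a')-1|\le e^{r|a|+|a'|}-1,\qquad\mathbb E\,e^{r\rho|\zeta^T\xi|+\gamma|t_i|}=1+o(1).$$

The last estimate is uniform in $i$ and $u$, because $\gamma\kappa^2$, $r\rho$, $\rho\|v_i\|$ and $\rho^2d$ are all $o(1)$. Term $j$ therefore equals $(1+o(1))c_j\|v_j\|^r$. Relative to $|c_j|\|v_j\|^r$, the other terms total at most

$$2n(2d^{-1/4})^r\le2(32d^{-1/4})^s=o(1).$$

Since $\mathbb E|\zeta^T\xi|^{2r}=2^rr!$ and $r\le5\kappa$, the Cauchy–Schwarz inequality yields

$$\|P(u,\cdot)\|_2\ge\frac{(0.9\gamma\rho d^{-1/2})^r}{2\sqrt{2^rr!}}\ge(\gamma d^{-4})^r.\tag{C.4}$$

We have $n+1\le d^{r/2}$ and $d<\gamma^{-40}$. So the ratio of the bound (C.3) to the bound (C.4) is at most

$$\gamma^{-181r}(3\gamma\kappa^2)^K\le(3\kappa^2\sqrt\gamma)^K.$$

Apply (C.1) with degree $2K$. The probability that $|P|$ does not exceed the bound (C.3) is

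$$O(K\kappa\gamma^{1/4})=O(\kappa^2d^{-1/160})=o(1/\kappa).$$

Outside the excluded events, whose total probability is $o(1/\kappa)$, the values $f(u,v)$ and $P(u,\xi)$ have the same sign.

Both cases used only the regularity of the training noise. The conclusion therefore holds simultaneously for all $a_i$, $b$ and $\gamma$. ■

## References

Z. Allen-Zhu and Y. Li (2019). What can ResNet learn efficiently, going beyond kernels? *NeurIPS*.

C. J. C. Burges (1996). Simplified support vector decision rules. *ICML*.

A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*.

M. Á. Carreira-Perpiñán (2007). Gaussian mean-shift is an EM algorithm. *IEEE Transactions on Pattern Analysis and Machine Intelligence*.

A. Daniely and E. Malach (2020). Learning parities with neural networks. *NeurIPS*.

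O. Dekel, S. Shalev-Shwartz and Y. Singer (2008). The Forgetron: a kernel-based perceptron on a budget. *SIAM Journal on Computing*.

K. Donhauser, M. Wu and F. Yang (2021). How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*.

T. A. Driscoll and B. Fornberg (2002). Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2020). When do neural networks outperform kernel methods? *NeurIPS*.

T. Glasmachers and S. Qaadan (2018). Speeding up budgeted stochastic gradient descent SVM training with precomputed golden section search. arXiv:1806.10180.

P. Kamath, O. Montasser and N. Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.

D. M. Kane (2011). A small PRG for polynomial threshold functions of Gaussians. *FOCS*.

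J. MacQueen (1967). Some methods for classification and analysis of multivariate observations. *Fifth Berkeley Symposium*.

F. Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.

D. Nguyen and T. Ho (2005). An efficient method for simplifying support vector machines. *ICML*.

F. Orabona, J. Keshet and B. Caputo (2009). Bounded kernel-based online learning. *Journal of Machine Learning Research*.

S. Qaadan and T. Glasmachers (2018). Multi-merge budget maintenance for stochastic gradient descent SVM training. arXiv:1806.10179.

Q. Que and M. Belkin (2016). Back to the future: radial basis function networks revisited. *AISTATS*.

M. Refinetti, S. Goldt, F. Krzakala and L. Zdeborová (2021). Classifying high-dimensional Gaussian mixtures: where kernel methods fail and neural networks succeed. *ICML*.

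B. Schölkopf, S. Mika, C. J. C. Burges, P. Knirsch, K.-R. Müller, G. Rätsch and A. J. Smola (1999). Input space versus feature space in kernel-based methods. *IEEE Transactions on Neural Networks*.

J. W. Tukey (1960). A survey of sampling from contaminated distributions. *Contributions to Probability and Statistics*.

Z. Wang, K. Crammer and S. Vucetic (2012). Breaking the curse of kernelization: budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*.
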